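# Sharp convergence rates for the identification of heterogeneous materials with flux cost functionals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the least-squares identification of a piecewise constant permeability, on a known polygonal partition of a planar domain, from total fluxes through boundary segments. Haslinger, Blaheta and Mäkinen proved that optimal pairs computed by linear finite elements on fitted meshes converge along subsequences. Under the same assumptions we prove, for all data, an algebraic rate for the distance to the set of optimal pairs. For almost every true permeability and all noise of sufficiently small size $\delta$, the discretization error of the coefficient is $O(h^{2\lambda}(1+\delta|\log h|))$. Here $\lambda$ is the smallest singular exponent of the optimal coefficient, truncated at $3/4$. Neither identifiability nor a second order condition is assumed. Examples on quasi-uniform meshes show that the power and the logarithm are sharp, and that the order can be arbitrarily small for exceptional data. For almost every prior guess, a vanishing Tikhonov term makes the whole sequence converge, with a rate.

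*Keywords:* coefficient identification, finite elements, interface singularities, a priori error estimates

*2020 MSC:* 65N21, 65N15, 65N30, 49M25

## 1. Introduction

The permeabilities of the components of a geocomposite can seldom be measured one by one. It is much easier to locate the components by tomography, to impose pressures on several parts of the surface of a sample, and to record how much water passes through each part. The permeabilities are then fitted to these records by means of a finite element model of the Darcy flow. Two features make it difficult to say how the mesh affects the result:

- One experiment gives only a few numbers. The optimal coefficients may therefore form a continuum, and the Hessian of the cost functional may be singular.
- The pressure is singular where several materials meet and where the boundary condition changes. The strength of these singularities depends on the unknown coefficient itself.

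Haslinger, Blaheta and Mäkinen [14] formulated the task as an optimal control problem with a flux cost functional. Their main result [14, Theorem 4.2] says that every sequence of discrete optimal pairs has a convergent subsequence as $h\to0+$, and that all accumulation points are optimal. Convergence of this qualitative type is also known in impedance tomography [11].

The quantitative results closest to ours need more assumptions. Rannacher and Vexler [21] obtained a priori estimates for finitely many parameters and pointwise measurements near a stable solution. Becker, Innerberger and Praetorius [3] bounded the parameter error by a product of energy errors, for states that depend linearly on the parameters and a positive definite Hessian. The estimates of Jin and Zhou [16] use interior observations. Uniqueness and stability for finitely many conductivity parameters are studied in [1, 2, 7, 13]. They require sufficiently rich measurements, whereas in [14] the segments and pressures are given and arbitrary.

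We replace the theorem of [14] by sharp estimates, keeping its assumptions: a planar polygonal partition, and linear elements on regular fitted meshes. Let $k^*$ be an optimal coefficient nearest to the computed one $k^*(h)$, and let $\lambda=\lambda(k^*)$ be its truncated singular exponent, defined in Section 3. For all data the cost functional $J$ has a finite order of growth $\nu\ge2$ around its set of minimizers, and we prove that

$$
|k^*(h)-k^*|\le C\begin{cases}h^{4\lambda/\nu}&\text{if }\min J=0,\\ \big(h^{2\lambda}(1+|\log h|)\big)^{1/(\nu-1)}&\text{if }\min J>0.\end{cases}
$$

For every even $\nu$ both bounds are attained in examples. For almost every true permeability and all sufficiently small noise one can take $\nu=2$, however few measurements there are. The logarithm is caused by the dependence of $\lambda$ on the control.

Several of our tools are known. Interface singularities were analysed in [18, 19], the energy decay argument is due to Piccinini and Spagnolo [20], and error expansions at corners appear in [5]. We also use the duality representation of errors in functionals [12], holomorphic dependence on coefficients [8], and the usual perturbation argument based on growth conditions [6]. The Łojasiewicz inequality was applied to analytic inverse problems in [7]. Generic properties of least-squares and other minimization problems are studied in [9, 15].

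Section 2 states the problem, and Section 3 describes the regularity of the state. The main theorem is proved in Section 4. Section 5 treats generic data and convergence of the whole sequence. In Section 6 we find the leading term of the error and use it in two model examples to prove sharpness.

## 2. Formulation of the problem

Let $\Omega\subset\mathbb R^2$ be a bounded polygonal Lipschitz domain, decomposed into disjoint open polygonal sets $\Omega_1,\dots,\Omega_q$, which need not be connected. Let $\Gamma_1,\dots,\Gamma_m$, $m\ge2$, be non-empty open arcs of $\partial\Omega$ with disjoint closures. Their union is $\Gamma_D$, and the rest of the boundary is impermeable. A vector $k$ is identified with the function equal to $k_j$ on $\Omega_j$. The admissible set is

$$
\mathcal U_{ad}=\prod_{j=1}^q[k_j^{\min},k_j^{\max}],\qquad 0<k_j^{\min}<k_j^{\max}.
$$

Let $f\in L^2(\Omega)$ and $u_0\in H^2(\Omega)$, and put

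$$
V=\{v\in H^1(\Omega)\mid v=0\text{ on }\Gamma_D\},\qquad a(k,u,v)=\int_\Omega k\nabla u\cdot\nabla v\,dx .
$$

The state problem is

$$
\text{find }u(k)\in u_0+V:\qquad a(k,u(k),v)=(f,v)\quad\forall v\in V. \tag{$\mathcal P(k)$}
$$

Choose $\varphi_i\in C^\infty(\overline\Omega)$ equal to $1$ on $\Gamma_i$ and to $0$ on the other segments. Following [14], we write the flux through $\Gamma_i$ as

$$
F_i(k)=a(k,u(k),\varphi_i)-(f,\varphi_i). \tag{2.1}
$$

Any function from $\varphi_i+V$ may replace $\varphi_i$ here. One such function is the solution of

$$
z_i(k)\in\varphi_i+V,\qquad a(k,z_i(k),v)=0\quad\forall v\in V .
$$

Given measurements $c\in\mathbb R^m$, the identification problem is

$$
\text{minimize}\quad J(k)=\tfrac12|F(k)-c|^2\quad\text{over }k\in\mathcal U_{ad}. \tag{$\mathbb P$}
$$

We denote its set of solutions by $S$ and its optimal value by $J^*$.

We shall also use complex coefficients $\kappa$ with $\operatorname{Re}\kappa_j>0$, keeping the form $a$ bilinear. The operator of the state problem is then invertible and affine in $\kappa$. Hence $u$, $z_i$ and $F$ are holomorphic, and $S$ is non-empty and compact.

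The Łojasiewicz inequality [4, Theorem 6.4] states that if $g_1,g_2$ are continuous subanalytic functions on a compact set and $g_1^{-1}(0)\subset g_2^{-1}(0)$, then $|g_1|\ge\gamma|g_2|^\nu$ for some $\gamma,\nu>0$. We apply it to $J-J^*$ and $\operatorname{dist}(\cdot,S)$. Thus *for every* $c$ there are $\gamma>0$ and $\nu\ge2$ such that

$$
J(k)-J^*\ge\gamma\operatorname{dist}(k,S)^\nu\qquad\forall k\in\mathcal U_{ad}. \tag{2.2}
$$

## 3. Singular exponents and regularity of the state

The corners of $\Omega$ and of the sets $\Omega_j$, together with the endpoints of the $\Gamma_i$, will be called *vertices*. Let $r$ be the distance to the nearest vertex. Fix $R\le1$ so small that the discs of radius $4R$ about the vertices are disjoint and meet only the edges issuing from their centres. For a vertex $P$ and $\ell\le4R$, the set $D_P(\ell)=\Omega\cap B(P,\ell)$ is a sector or a disc, and in it $k$ depends only on the polar angle $\theta\in I_P$.

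Let $H_P$ consist of the functions in $H^1(I_P)$ that vanish at the Dirichlet ends of $I_P$, or are periodic if $P\in\Omega$. Consider the eigenvalue problem

$$
\Theta\in H_P,\qquad\int_{I_P}k\,\Theta'\psi'\,d\theta=\lambda^2\int_{I_P}k\,\Theta\psi\,d\theta\quad\forall\psi\in H_P. \tag{3.1}
$$

Put $\bar\lambda=3/4$. If $u_0$ is constant on each $\Gamma_i$, any fixed $\bar\lambda\in[3/4,1)$ may be used instead. Let $\lambda_P(k)$ be the smaller of $\bar\lambda$ and the least positive $\lambda$ for which (3.1) has a non-trivial solution. We define

$$
\lambda(k)=\min_P\lambda_P(k),\qquad \lambda_0=\min_{k\in\mathcal U_{ad}}\lambda(k).
$$

By the min–max principle $\lambda$ is Lipschitz continuous on $\mathcal U_{ad}$, and $\lambda_0>0$. The truncation is inactive if some segment ends inside a straight side bordering a single material, because $\lambda_P=1/2$ at such a point.

Second derivatives will be taken in each $\Omega_j$ separately. We say that $w\in H^1(\Omega)$ has *order $\mu$ at $P$* if

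$$
\|\nabla w\|_{0,D_P(\ell)}+\ell\,\|D^2w\|_{0,D_P(\ell)\setminus D_P(\ell/2)}\le C\ell^\mu,\qquad 0<\ell\le R. \tag{3.2}
$$

It has *order $\mu$* if this holds at all vertices and, in addition, $\|w\|_{1,\Omega}+\|D^2w\|_{0,\{r>R/2\}}\le C$. Only $\mu\in[\lambda_0/2,\bar\lambda]$ will occur. The Sobolev inequality on dyadic rings shows that such a function is continuous on $\overline\Omega$ and that

$$
|w-w(P)|\le Cr^\mu\quad\text{in }D_P(R). \tag{3.3}
$$

**Lemma 3.1.** *There are $s_0,C_0>0$ with $C_0s_0\le\lambda_0/2$ and the following property. If $k\in\mathcal U_{ad}$, $\kappa\in\mathbb C^q$ and $|\kappa-k|\le s\le s_0$, then $u(\kappa)$ and $z_i(\kappa)$ have order $\lambda_P(k)-C_0s$ at each vertex $P$. Moreover, they have order $\mu=\lambda(k)-C_0s$, and $|\nabla z_i(\kappa)|\le Cr^{\mu-1}$. The constants are independent of $k$, $\kappa$ and $s$.*

The proof is given in Appendix A. What matters below is that the loss in the exponent is linear in $s$ while the constants stay bounded.

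## 4. Discretization of $(\mathbb P)$ and rate of convergence

Let $\{\mathcal T_h\}$, $0<h\le R$, be a regular family of triangulations consistent with the decompositions of $\Omega$ and $\partial\Omega$. All vertices are then nodes. Let $V_h\subset V$ be the space of continuous piecewise linear functions, and let $\pi_h$ be the Lagrange interpolation operator. The discrete state $u_h(k)\in\pi_hu_0+V_h$ satisfies $a(k,u_h(k),v_h)=(f,v_h)$ for all $v_h\in V_h$. With

$$
F_{h,i}(k)=a(k,u_h(k),\pi_h\varphi_i)-(f,\pi_h\varphi_i),
$$

the discrete problem of [14] is

$$
\text{minimize}\quad J_h(k)=\tfrac12|F_h(k)-c|^2\quad\text{over }k\in\mathcal U_{ad}. \tag{$\mathbb P_h$}
$$

The maps $u_h$ and $F_h$ are holomorphic and locally bounded uniformly in $h$. In particular they are uniformly Lipschitz on $\mathcal U_{ad}$. We write

$$
E_h=F_h-F,\qquad L=1+|\log h| .
$$

Constants never depend on $h$, and $\asymp$ denotes a two-sided bound.

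For continuous $w\in H^1(\Omega)$, let $w_h\in\pi_hw+V_h$ satisfy $a(\kappa,w-w_h,v_h)=0$ for all $v_h\in V_h$, and put $e_h(w)=w-w_h$. The map $e_h$ is linear, and $e_h(u(\kappa))=u(\kappa)-u_h(\kappa)$.

**Lemma 4.1.** *If $w$ has order $\mu$ and $\operatorname{dist}(\kappa,\mathcal U_{ad})\le s_0$, then $|e_h(w)|_{1,\Omega}\le Ch^\mu$.*

*Proof.* By Céa's lemma it suffices to estimate $w-\pi_hw$. The number of triangles touching a vertex is bounded. On each of them (3.2) and (3.3) give $|w|_{1,T}\le Ch^\mu$ and $|\pi_hw|_{1,T}\le C\operatorname{osc}_Tw\le Ch^\mu$. On every other triangle, shape regularity yields $\operatorname{diam}T\le C\min(h,r)$. These triangles contribute at most

$$
C\int_\Omega\min(h,r)^2|D^2w|^2dx\le Ch^2+C\sum_{\ell=2^{-n}R}\min(h,\ell)^2\ell^{2\mu-2}\le Ch^{2\mu}
$$

to $|w-\pi_hw|_{1,\Omega}^2$. □

**Lemma 4.2.** *For all $k\in\mathcal U_{ad}$,*

$$
\|u_h(k)-u(k)\|_{1,\Omega}\le Ch^{\lambda(k)},\qquad|E_h(k)|\le Ch^{2\lambda(k)},\qquad|DE_h(k)|\le CLh^{2\lambda(k)}. \tag{4.1}
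$$

*Proof.* Let $\kappa,s,\mu$ be as in Lemma 3.1, and put $g=u_0-\pi_hu_0$. Then $\|g\|_{0,\Omega}+h|g|_{1,\Omega}\le Ch^2$ and $e_h(u)-g\in V$. The first estimate follows from Lemma 4.1 with $s=0$ and the Friedrichs inequality.

The function $z_i-e_h(z_i)$ belongs to $\pi_h\varphi_i+V_h\subset\varphi_i+V$, so it can be used to evaluate both fluxes. Hence $F_i-F_{h,i}=a(\kappa,e_h(u),z_i-e_h(z_i))$. Since $a(\kappa,e_h(u)-g,z_i)=0$, we obtain

$$
E_{h,i}(\kappa)=a(\kappa,e_h(u),e_h(z_i))-a(\kappa,g,z_i). \tag{4.2}
$$

The first term is $O(h^{2\mu})$. The second vanishes if $u_0$ is constant on each segment, since then $g\in V$.

Otherwise $\mu\le3/4$. Put $\chi_h=(1-\operatorname{dist}(\cdot,\Gamma_D)/h)_+$. Then $g-\chi_hg\in V$ and $|\chi_hg|_{1,\Omega}\le Ch$. The support of $\chi_h$ meets $\{\ell/2<r<\ell\}$ in a set of area at most $C\ell\min(h,\ell)\le Ch^{4\mu/3}\ell^{2-4\mu/3}$. Using $|\nabla z_i|\le Cr^{\mu-1}$ and summing over dyadic $\ell$, we get

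$$
|a(\kappa,g,z_i)|=|a(\kappa,\chi_hg,z_i)|\le Ch^{1+2\mu/3}\le Ch^{2\mu}. \tag{4.3}
$$

Thus $|E_h(\kappa)|\le Ch^{2\lambda(k)-2C_0s}$ for $|\kappa-k|\le s$. Choose $s=s_0/L$, for which $h^{-2C_0s}$ is bounded. This gives the second estimate on a complex ball of radius $s_0/L$. Cauchy's inequality on that ball gives the third. □

By the Lipschitz continuity of $\lambda$, the bounds (4.1) at two admissible points are related by

$$
h^{2\lambda(\tilde k)}\le e^{CL|\tilde k-k|}\,h^{2\lambda(k)}. \tag{4.4}
$$

We can now prove the main theorem.

**Theorem 4.1.** *Let $c\in\mathbb R^m$ be arbitrary, and let $\nu\ge2$ be as in (2.2). Let $(u_h(k^*(h)),k^*(h))$ be any optimal pair of $(\mathbb P_h)$, and let $k^*$ be a solution of $(\mathbb P)$ nearest to $k^*(h)$. Put*

$$
\omega_h=\begin{cases}h^{4\lambda(k^*)/\nu}&\text{if }J^*=0,\\ \big(Lh^{2\lambda(k^*)}\big)^{1/(\nu-1)}&\text{if }J^*>0.\end{cases}
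$$

*Then, with $C$ independent of $h$ and of the chosen solutions,*

$$
|k^*(h)-k^*|\le C\omega_h,\qquad\|u_h(k^*(h))-u(k^*)\|_{1,\Omega}\le C\big(h^{\lambda(k^*)}+\omega_h\big). \tag{4.5}
$$

*Proof.* Write $\Delta=|k^*(h)-k^*|$, $\varepsilon=h^{2\lambda(k^*)}$ and $\xi=F(k^*)-c$. From (2.2) and the optimality of $k^*(h)$,

$$
\gamma\Delta^\nu\le J(k^*(h))-J(k^*)\le(J_h-J)(k^*)-(J_h-J)(k^*(h)). \tag{4.6}
$$

By Lemma 4.2 the right-hand side is $O(h^{2\lambda_0})$, so $L\Delta\le C$. Hence (4.1) and (4.4) give $|E_h|\le C\varepsilon$ and $|DE_h|\le CL\varepsilon$ on the segment joining $k^*$ and $k^*(h)$. On this segment $|F-c|\le|\xi|+C\Delta$. Therefore

$$
\nabla(J_h-J)=DF_h^{\mathrm T}E_h+DE_h^{\mathrm T}(F-c) \tag{4.7}
$$

is bounded there by $C\varepsilon(1+|\xi|L)$. Inserting this into (4.6), we find

$$
\Delta^{\nu-1}\le C\varepsilon(1+|\xi|L), \tag{4.8}
$$

where $C$ depends on $c$ only through $\gamma$, $\nu$ and a bound for $|c|$. This settles the case $J^*>0$.

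If $J^*=0$, then

$$
|F(k^*(h))-c|\le|F_h(k^*(h))-c|+C\varepsilon\le|F_h(k^*)-c|+C\varepsilon\le C\varepsilon,
$$

and (2.2) gives $\Delta^\nu\le C\varepsilon^2$. In both cases the estimate of the state follows from (4.1) at $k^*$ and the uniform Lipschitz continuity of $u_h$. □

Since $S$ is compact and $\lambda\ge\lambda_0$, Theorem 4.1 contains [14, Theorem 4.2].

**Remark 4.1.** A weighted sum over finitely many experiments, as in [14, (5.3)], is covered by collecting all weighted fluxes in $F$ and taking the least of the exponents $\lambda(k)$. The proofs in Sections 4 and 5 do not change.

## 5. Generic data and convergence of the whole sequence

We first show that $\nu=2$ for almost every true permeability. Let $d$ be the maximal rank of $DF$ on $(0,\infty)^q$, which may be smaller than $q$. An index $j$ is *free* at $k$ if $k_j^{\min}<k_j<k_j^{\max}$. For $k^\dagger\in\mathcal U_{ad}$ put

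$$
y^\dagger=F(k^\dagger),\qquad S^\dagger=\mathcal U_{ad}\cap F^{-1}(y^\dagger).
$$

We call $k^\dagger$ *regular* if there is a $d$-dimensional analytic submanifold $M\subset\mathbb R^m$ such that, for every $\bar k\in S^\dagger$,

- $F$ maps a neighbourhood of $\bar k$ into $M$, and
- the columns of $DF(\bar k)$ with free indices have rank $d$.

**Lemma 5.1.** *The regular points form a relatively open subset of $\mathcal U_{ad}$ of full Lebesgue measure.*

*Proof.* Both conditions persist near $S^\dagger$. By compactness, the fibres over points close to $y^\dagger$ lie near $S^\dagger$. This proves openness.

Let $Z\subset\mathcal U_{ad}$ be the set where the free columns have rank less than $d$. By the Sard–Federer theorem [10, 3.4.3], a $C^\infty$ map sends the set where its rank is less than $d$ to a set of zero Hausdorff measure $\mathcal H^d$. Applying this on each open face of the box, including its interior, we get $\mathcal H^d(F(Z))=0$.

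By analyticity, $DF$ has rank $d$ on an open set of full measure. By the rank theorem this set is a countable union of open sets $O_n$, each mapped submersively onto a $d$-dimensional analytic submanifold $M_n$. Let $X$ consist of the points $y$ lying in some $M_n\cap M_l$ such that $M_n$ and $M_l$ coincide in no neighbourhood of $y$. Near such a point, $M_n\cap M_l$ lies in the zero set of a non-trivial analytic function on $M_n$. Hence $\mathcal H^d(X)=0$.

Preimages of null sets under submersions are null, so $y^\dagger\notin F(Z)\cup X$ for almost every $k^\dagger$. Such a $k^\dagger$ is regular, with $M$ equal to any $M_n$ containing $y^\dagger$. □

Let $k^\dagger$ be regular and $\bar k\in S^\dagger$. Split $k=(k',k'')$, where $k'$ consists of $d$ free coordinates with independent columns. The map $k\mapsto(F(k),k'')\in M\times\mathbb R^{q-d}$ has a smooth local inverse

$$
k=K(y,k''). \tag{5.1}
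$$

As $k'$ is free, $K(y,k'')$ is admissible whenever $k''$ satisfies its bounds.

Cover $S^\dagger$ by finitely many such product neighbourhoods. Outside them $|F-y^\dagger|$ is bounded away from zero on $\mathcal U_{ad}$. Consequently $F(\mathcal U_{ad})$ coincides with $M$ near $y^\dagger$. Comparing $k$ with $K(y,k'')$ inside the neighbourhoods, we also obtain

$$
\operatorname{dist}\big(k,\mathcal U_{ad}\cap F^{-1}(y)\big)\le C|F(k)-y| \tag{5.2}
$$

for all $k\in\mathcal U_{ad}$ and all $y\in M$ close to $y^\dagger$.

**Theorem 5.1.** *For every regular $k^\dagger$ there are $\delta_0,C>0$ with the following property. If $|c-F(k^\dagger)|\le\delta\le\delta_0$, then (2.2) holds with $\nu=2$. Moreover, in the notation of Theorem 4.1,*

$$
|k^*(h)-k^*|\le Ch^{2\lambda(k^*)}(1+\delta|\log h|),\qquad\|u_h(k^*(h))-u(k^*)\|_{1,\Omega}\le Ch^{\lambda(k^*)},
$$

*and $\operatorname{dist}(k^*(h),S^\dagger)\le C(\delta+h^{2\lambda(k^*)})$.*

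*Proof.* Let $y_c$ be a point of $F(\mathcal U_{ad})$ nearest to $c$. Then $|y_c-c|\le\delta$ and $|y_c-y^\dagger|\le2\delta$. For small $\delta_0$ the vector $c-y_c$ is therefore normal to $M$ at $y_c$, and

$$
|(c-y_c)\cdot(y-y_c)|\le C\delta|y-y_c|^2\qquad\forall y\in F(\mathcal U_{ad}).
$$

Indeed, near $y^\dagger$ this follows from the smoothness of $M$, and elsewhere $|y-y_c|$ is bounded below. If $C\delta_0\le1/4$, expanding the square gives

$$
J(k)-J^*\ge\tfrac14|F(k)-y_c|^2 .
$$

Hence $S=\mathcal U_{ad}\cap F^{-1}(y_c)$, and (5.2) yields (2.2) with $\nu=2$ and with $\gamma$ independent of $c$. The first estimate is now (4.8) with $|\xi|\le\delta$. The other two follow from it, since $Lh^{\lambda_0}\le C$ and $\operatorname{dist}(k^*,S^\dagger)\le C\delta$ by (5.2). □

If $S$ has more than one point, the solution $k^*$ above may depend on $h$. To select a single limit we use the Tikhonov term of [14, (6.1)] and let its weight tend to zero. Put $N(k)=\frac12|k-k^0|^2$, and let $k_{h,\rho}$ be any minimizer of $J_h+\rho N$ over $\mathcal U_{ad}$. We need the following known consequence of Alexandrov's theorem.

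**Lemma 5.2.** *Let $Q\subset\mathbb R^q$ be non-empty and compact. For almost every $k^0\in\mathbb R^q$ there are $k^\circ\in Q$ and $\gamma'>0$ such that*

$$
N(k)-N(k^\circ)\ge\gamma'|k-k^\circ|^2\qquad\forall k\in Q. \tag{5.3}
$$

*Proof.* The function $\psi(x)=\max_{k\in Q}(x\cdot k-\frac12|k|^2)$ is convex and Lipschitz. By Alexandrov's theorem it has a second order expansion at almost every $k^0$. At such a point there is $B>0$ with $\psi(k^0+v)\le\psi(k^0)+k^\circ\cdot v+B|v|^2$ for all $v$, where $k^\circ=\nabla\psi(k^0)$. By the definition of $\psi$, for $k\in Q$,

$$
N(k)-\min_QN\ge v\cdot(k-k^\circ)-B|v|^2 .
$$

Take $v=(k-k^\circ)/(2B)$. The resulting inequality shows that $k^\circ$ is the minimizer of $N$ on $Q$ and gives (5.3). □

**Theorem 5.2.**

*(a) Let $c$ be arbitrary and $\rho=h^{\lambda_0}$. For almost every $k^0$, the point $k^\circ\in S$ nearest to $k^0$ is unique, and*

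$$
|k_{h,\rho}-k^\circ|+\|u_h(k_{h,\rho})-u(k^\circ)\|_{1,\Omega}\le Ch^{\lambda_0/(2\nu)}.
$$

*(b) Let $k^\dagger$ be regular and $A\ge1$. For almost every $k^0$, the point $k^\circ\in S^\dagger$ nearest to $k^0$ is unique and the following holds. If $|c-F(k^\dagger)|\le\delta$ and $\delta+h^{2\lambda(k^\circ)}\le A\rho$, then*

$$
|k_{h,\rho}-k^\circ|\le C\big(\rho+Lh^{2\lambda(k^\circ)}\big),\qquad\|u_h(k_{h,\rho})-u(k^\circ)\|_{1,\Omega}\le C\big(\rho+h^{\lambda(k^\circ)}\big),
$$

*with $C$ independent of $h$, $c$, $\delta$ and $\rho$.*

*Proof.* As in Theorem 4.1, it is enough to estimate the coefficient. Write $k=k_{h,\rho}$.

(a) Comparison with $k^\circ$ gives $J(k)+\rho N(k)\le J^*+\rho N(k^\circ)+C\rho^2$. Thus $N(k)\le N(k^\circ)+C\rho$, and by (2.2) there is $\hat k\in S$ with $|k-\hat k|\le C\rho^{1/\nu}$. Inequality (5.3) with $Q=S$ gives $|\hat k-k^\circ|^2\le C\rho^{1/\nu}$.

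(b) We may assume that $\rho$ is small. Put $\varepsilon=h^{2\lambda(k^\circ)}$, and note that $h^{2\lambda_0}\le C\rho^{\lambda_0}$. Comparison with $k^\circ$ gives

$$
J_h(k)+\rho N(k)\le C\rho^2+\rho N(k^\circ).
$$

Hence $N(k)\le N(k^\circ)+C\rho$ and $|F(k)-y^\dagger|\le C\rho^{\lambda_0/2}$. Arguing as in (a), with (5.2) and $Q=S^\dagger$, we find $|k-k^\circ|\le C\rho^\vartheta$, where $\vartheta=\lambda_0/4$.

At all admissible points within distance $O(\rho^\vartheta)$ of $k^\circ$ we have

$$
|E_h|\le C\rho,\qquad|DE_h|\le C(\rho+L\varepsilon). \tag{5.4}
$$

If $L\rho^\vartheta\le1$, this follows from (4.1) and (4.4). Otherwise it follows from (4.1) and $Lh^{2\lambda_0}\le CL^{-1/\vartheta}\le C\rho$.

Use the coordinates (5.1) near $k^\circ=K(y^\dagger,k''_\circ)$, and write $k=K(y,k'')$. Comparison with $K(y^\dagger,k'')$ gives

$$
|F_h(k)-c|^2\le C\rho^2+C\rho|y-y^\dagger| .
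$$

Since $|y-y^\dagger|\le|F_h(k)-c|+C\rho$, it follows that $|y-y^\dagger|\le C\rho$.

Finally, compare $k$ with $K(y,k''_\circ)$, and put $\Delta=|k''-k''_\circ|$. When the second argument of $K$ moves from $k''$ to $k''_\circ$ with $y$ fixed, the residual $y-c+E_h$ remains $O(\rho)$, and by (5.4) its derivative is $O(\rho+L\varepsilon)$. So $J_h$ changes by at most $C\rho(\rho+L\varepsilon)\Delta$, and optimality gives

$$
N(K(y,k''))-N(K(y,k''_\circ))\le C(\rho+L\varepsilon)\Delta .
$$

Replacing $y$ by $y^\dagger$ changes the left-hand side by at most $C\rho\Delta$. After this replacement it is at least $\gamma'\Delta^2$ by (5.3). Hence $\Delta\le C(\rho+L\varepsilon)$. □

**Remark 5.1.** A weight $\rho\asymp\delta+h^{2\lambda(k^\circ)}$ can be found without knowing $k^\circ$. First compute a minimizer $\tilde k$ with $\rho=\delta+h^{2\lambda_0}$, and then take $\rho=\delta+h^{2\lambda(\tilde k)}$. If $\delta L\le1$, part (b) gives $L|\tilde k-k^\circ|\le C$, and (4.4) applies. If $\delta L>1$, both powers of $h$ are $O(\delta)$.

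## 6. Leading term of the error and model examples

In this section the meshes are quasi-uniform and $h$ is sufficiently small. We fix $k^*\in\mathcal U_{ad}$, put $\lambda^*=\lambda(k^*)$ and $\varepsilon=h^{2\lambda^*}$, and assume the following.

**(H)** We have $\lambda^*<\bar\lambda$, exactly one vertex $P$ satisfies $\lambda_P(k^*)=\lambda^*$, and the corresponding eigenvalue of (3.1) is simple. Near $P$, the source $f$ vanishes and $u_0|_{\Gamma_D}$ is constant.

A simple eigenvalue and its eigenfunction can be continued holomorphically [17, Chapter VII]. For complex $\kappa$ near $k^*$ we thus have solutions $\lambda(\kappa),\Theta_\kappa$ of (3.1) with $\int\kappa\Theta_\kappa^2\,d\theta=1$.

Let $w$ be $u(\kappa)$ or $z_i(\kappa)$. Testing its equation with functions $\psi(r)\Theta_\kappa(\theta)$ shows that $W(r)=\int\kappa(w-w(P))\Theta_\kappa\,d\theta$ satisfies $r(rW')'=\lambda(\kappa)^2W$ for small $r$. Since $W$ is bounded,

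$$
\int_{I_P}\kappa\,(u-u(P))\Theta_\kappa\,d\theta=\alpha(\kappa)r^{\lambda(\kappa)},\qquad\int_{I_P}\kappa\,(z_i-z_i(P))\Theta_\kappa\,d\theta=\beta_i(\kappa)r^{\lambda(\kappa)}, \tag{6.1}
$$

with holomorphic $\alpha$ and $\beta_i$. Without an argument, $\alpha$, $\beta=(\beta_i)$ and $\nabla\lambda$ denote the values at $k^*$.

**Lemma 6.1.** *Under (H) there are positive numbers $G_h\asymp1$ such that, for real $k$ with $|k-k^*|\le L^{-2}$,*

$$
E_h(k)=\varepsilon G_h\alpha\beta+O(\varepsilon/L),\qquad DE_h(k)=-2L\varepsilon G_h\alpha\,\beta\,\nabla\lambda^{\mathrm T}+O(\varepsilon). \tag{6.2}
$$

*If $\alpha\ne0$, then $|u(k^*)-v_h|_{1,\Omega}\ge h^{\lambda^*}/C$ for every continuous piecewise linear $v_h$.*

*Proof.* Near $P$, the function $v=u-u(P)-\alpha(\kappa)r^{\lambda(\kappa)}\Theta_\kappa$ is a finite energy solution of the homogeneous problem, and $\int\kappa v\Theta_\kappa\,d\theta=0$ on each arc. If no Dirichlet side issues from $P$, then also $\int\kappa v\,d\theta=0$, because this integral is affine in $\log r$ and tends to zero with $r$.

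Expand $v$ on an arc in the eigenfunctions of (3.1) for $k^*$. Its coefficients along $\Theta_{k^*}$, and along the constant if present, are $O(|\kappa-k^*|)$ times its $L^2$ norm. For $\kappa$ close to $k^*$, inequality (A.1) of the Appendix therefore holds with $k=k^*$, with $m_\ell=0$, and with a fixed number larger than $\lambda^*$ in place of $\lambda_P$. The argument of the Appendix, now without source terms, shows that $v$ has a fixed order larger than $\lambda^*$ at $P$. The same reasoning applies to $z_i$. At the other vertices we use Lemma 3.1.

Put $\Phi_\kappa=\chi(r)r^{\lambda(\kappa)}\Theta_\kappa\in V$, where $\chi$ is a smooth cut-off supported near $P$ and equal to $1$ in a smaller neighbourhood. This function has order $\operatorname{Re}\lambda(\kappa)$. By the above, there are $\eta>0$ with $\lambda^*+3\eta<\bar\lambda$ and a complex neighbourhood of $k^*$ in which, uniformly,

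$$
u-\alpha(\kappa)\Phi_\kappa\quad\text{and}\quad z_i-\beta_i(\kappa)\Phi_\kappa\quad\text{have order }\lambda^*+3\eta . \tag{6.3}
$$

Shrink the neighbourhood so that $|\lambda(\kappa)-\lambda^*|\le\eta$ and $C_0|\kappa-k^*|\le\eta$. Insert (6.3) into (4.2), and use Lemma 4.1 and the middle bound of (4.3) with $\mu=\lambda^*-\eta$. This gives

$$
E_h(\kappa)=\alpha(\kappa)\beta(\kappa)G_h(\kappa)h^{2\lambda(\kappa)}+O(\varepsilon h^{2\eta}),
$$

where

$$
G_h(\kappa)=h^{-2\lambda(\kappa)}a(\kappa,e_h(\Phi_\kappa),e_h(\Phi_\kappa)).
$$

The functions $G_h(\cdot)$ are holomorphic and uniformly bounded on a fixed neighbourhood. By Cauchy's inequality their derivatives are bounded near $k^*$, and the derivative of the remainder is $O(\varepsilon h^{2\eta})$. For $|k-k^*|\le L^{-2}$ we have $h^{2\lambda(k)}=\varepsilon(1+O(1/L))$. This proves (6.2) with $G_h=G_h(k^*)$.

It remains to prove the lower bounds. A triangle $T$ at $P$ contains a sector with apex $P$, radius at least $h/C$ and opening at least $1/C$. There $\nabla\Phi_{k^*}=r^{\lambda^*-1}\Psi(\theta)$. The length of $\Psi$ is bounded below, because $\Theta_{k^*}$ and $k^*\Theta_{k^*}'$ are continuous and have no common zero. Since $r^{\lambda^*-1}$ is not constant, scaling along each ray gives

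$$
\min_{b\in\mathbb R^2}\|\nabla\Phi_{k^*}-b\|_{0,T}\ge h^{\lambda^*}/C .
$$

Hence $G_h\ge1/C$. Together with (6.3), the same inequality proves the last assertion. □

**Theorem 6.1.** *Let (H) hold. Suppose that $k^*$ is the only solution of $(\mathbb P)$, that it lies in the interior of $\mathcal U_{ad}$, and that $H=D^2J(k^*)$ is positive definite. Put $\xi=F(k^*)-c$. On quasi-uniform meshes, every discrete solution satisfies*

$$
k^*(h)-k^*=\begin{cases}2G_h\,\alpha\,(\beta\cdot\xi)\,L\varepsilon\,H^{-1}\nabla\lambda+O(\varepsilon)&\text{if }\xi\ne0,\\ -G_h\,\alpha\,\varepsilon\,H^{-1}DF(k^*)^{\mathrm T}\beta+O(\varepsilon/L)&\text{if }\xi=0.\end{cases}
$$

*Proof.* Here (2.2) holds with $\nu=2$, so $|k^*(h)-k^*|\le CL\varepsilon\le L^{-2}$ by Theorem 4.1. In particular $k^*(h)$ is interior, and $\nabla J_h(k^*(h))=0$. We also have $\nabla J(k^*(h))=H(k^*(h)-k^*)+O(L^2\varepsilon^2)$. Insert these relations and (6.2) into (4.7), using $DF_h(k^*(h))=DF(k^*)+O(L\varepsilon)$ and $F(k^*(h))-c=\xi+O(L\varepsilon)$. □

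Both examples use the checkerboard

$$
\Omega=(-1,1)^2,\qquad\Omega_1=\Omega\cap\{x_1x_2>0\},\qquad\Omega_2=\Omega\cap\{x_1x_2<0\}.
$$

We write $t=k_2/k_1$ and take an interior point $k^*$ of $\mathcal U_{ad}$ with $t^*<\tan^2(\pi/8)$.

Split (3.1) at the origin according to parity with respect to the two diagonals. The four classes give $\tan^2(\pi\lambda/4)=t$, $\tan^2(\pi\lambda/4)=1/t$, and twice $\lambda\in2\mathbb Z$. Near $k^*$ the first positive eigenvalue is therefore simple, and we recover Kellogg's exponent [18]

$$
\lambda(k)=\tfrac4\pi\arctan\sqrt t<\tfrac12,\qquad\nabla\lambda\ne0.
$$

The eigenfunction is odd under reflection in the line $x_1+x_2=0$. We choose it positive in $\Omega^+=\Omega\cap\{x_1+x_2>0\}$.

The closures of our segments will avoid the corners and the midpoints of the sides. All other vertices then have exponents at least $1/2$, so (H) holds if $f$ vanishes near the origin. For $z_i$, formula (6.1) is valid for all $r<1$.

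We need one more observation. Let $\Gamma_D$ be symmetric under the reflection, and let $\Gamma_i\subset\partial\Omega^+$. By the maximum principle, the difference between $z_i$ and its mirror image is non-negative in $\Omega^+$, and it equals $1$ on $\Gamma_i$. Hence it dominates the solution of the Dirichlet problem in $\Omega^+$ whose boundary value is a smooth bump $0\le\psi\le1$ supported in $\Gamma_i$. That solution is positive, so (6.1) at $r=1/2$ gives

$$
\beta_i\ge C(\psi)^{-1}>0, \tag{6.4}
$$

independently of the other segments. Since $0\le z_j\le1$, all $|\beta_j|$ are also bounded independently of the segments.

**Example 1.** *Theorem 5.1 is sharp, even for one experiment with $f=0$ and constant pressures.* For small $b>0$ let

$$
\Gamma_1=\{1\}\times(\tfrac14,\tfrac12-b),\qquad\Gamma_2=\{1\}\times(\tfrac12+b,\tfrac34),\qquad\Gamma_5=(\tfrac14,\tfrac34)\times\{1\}.
$$

Let $\Gamma_3,\Gamma_4$ be the mirror images of $\Gamma_1,\Gamma_2$ in $x_2=0$. Let $\Gamma_6,\dots,\Gamma_{10}$ be those of $\Gamma_1,\dots,\Gamma_5$ in $x_1+x_2=0$. Choose the pressures so that $u=z_1+z_3$. Differentiating $F_i=a(k,u,z_i)$ gives

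$$
\partial_jF_i=\int_{\Omega_j}\nabla u\cdot\nabla z_i\,dx .
$$

Put $\Lambda=\log(1/b)$. The following bounds are uniform in small $b$ and in $k\in\mathcal U_{ad}$.

- The energy of $z_1$ is $O(\Lambda)$. To see this, compare with $d_2/(d_1+d_2)$, where $d_1$ and $d_2$ are the distances to $\Gamma_1$ and $\Gamma_D\setminus\Gamma_1$.
- Its energy in the half-disc of radius $1/8$ about $(1,\frac12)$, which lies in $\Omega_1$, is at least $\Lambda/C$. Indeed, $z_1$ passes from $1$ to $0$ on every half-circle of radius between $b$ and $1/8$.
- Its energy outside this half-disc is $O(1)$, by $0\le z_1\le1$ and the Caccioppoli inequality. Away from the gap, its Dirichlet data are the trace of a smooth function independent of $b$.

The same holds for $z_3$ with a half-disc in $\Omega_2$, and $z_5$ has energy $O(1)$. Consequently

$$
\partial_1F_1,\ \partial_2F_3\ge\Lambda/C,\qquad|\partial_2F_1|+|\partial_1F_3|+|\nabla F_5|\le C\Lambda^{1/2}.
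$$

For small $b$ the map $(F_1,F_3)$ is thus strongly monotone on $\mathcal U_{ad}$. Hence $F$ is a bi-Lipschitz embedding, and $k^*$ is regular.

The same bounds give a vector $n\in\ker DF(k^*)^{\mathrm T}$ with $n_5=1$, with $n_1,n_3=O(\Lambda^{-1/2})$, and with all other entries zero. By (6.4) we can fix $b$ so small that $\beta\cdot n>0$. Also $\alpha=\beta_1+\beta_3>0$.

These properties persist under small changes of the pressure vector $p$, and we use this freedom to ensure $DF(k^*)^{\mathrm T}\beta\ne0$. By homogeneity, $DF(k^*)k^*=F(k^*)=\mathbf Ap$, where $\mathbf A=(a(k^*,z_i,z_j))$. The kernel of this symmetric matrix consists of the constant vectors. As $\beta_{10}=-\beta_5\ne0$, we have $\mathbf A\beta\ne0$. An arbitrarily small change of $p$ therefore gives $\beta\cdot\mathbf Ap\ne0$.

Now take $c=F(k^*)-\tau n$ with $|\tau|$ small. Then

$$
J(k)-J(k^*)=\tfrac12|F(k)-F(k^*)|^2+\tau n\cdot(F(k)-F(k^*))\ge|k-k^*|^2/C,
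$$

so Theorem 6.1 applies. On every quasi-uniform family of fitted meshes,

$$
|k^*(h)-k^*|\asymp\begin{cases}h^{2\lambda^*}&\text{if }\tau=0,\\h^{2\lambda^*}|\log h|&\text{if }\tau\ne0,\end{cases}\qquad\|u_h(k^*(h))-u(k^*)\|_{1,\Omega}\asymp h^{\lambda^*}.
$$

**Example 2.** *Both coefficient bounds of Theorem 4.1 are attained for every even $\nu$.* Keep only the segments $\Gamma_5$ and $\Gamma_{10}$, rename them $\Gamma_1$ and $\Gamma_2$, and let $u_0=0$. Fix an integer $n\ge1$. We shall take

$$
f=g(r)\,k^*(\theta)\,\Theta_{k^*}(\theta),\qquad g\in C_0^\infty(0,1),
$$

in polar coordinates at the origin.

Since $\int_\Omega f\,dx=0$, we have $F_2=-F_1$ and $F_{h,2}=-F_{h,1}$. Since $u\in V$, we have $F_1=-(f,z_1)$, which depends only on $t$. The same is true of $F_{h,1}$. We denote these two functions by $\phi(t)$ and $\phi_h(t)$. Then

$$
\phi(t)=-\int_0^1g(r)\zeta(t,r)\,r\,dr,\qquad\zeta(t,r)=\int_0^{2\pi}k^*\Theta_{k^*}\,z_1(k_1^*,tk_1^*)\,d\theta .
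$$

By (6.3) and (3.3), $\zeta(t,r)=B(t)r^{\lambda(t)}+O(r^{\lambda^*+3\eta})$ uniformly for complex $t$ near $t^*$. Here $B$ is holomorphic and $B(t^*)=\beta_1>0$. Cauchy's inequality gives

$$
\zeta_j(r):=\partial_t^j\zeta(t^*,r)=\beta_1\big(\lambda'(t^*)\log r\big)^jr^{\lambda^*}(1+o(1)),\qquad r\to0 .
$$

The functions $r^{-\lambda^*},\zeta_0,\dots,\zeta_n$ are therefore linearly independent. We can choose $g$ so that

$$
\int_0^1g\,r^{1-\lambda^*}dr=-2\lambda^*,\qquad\int_0^1g\zeta_j\,r\,dr=0\quad(0\le j<n),\qquad\int_0^1g\zeta_n\,r\,dr=-n!\,.
$$

Then $\phi(t)=(t-t^*)^n+O(|t-t^*|^{n+1})$. Moreover,

$$
u(k^*)=\frac{\Theta_{k^*}(\theta)}{2\lambda^*}\left(r^{\lambda^*}\int_r^\infty g(s)s^{1-\lambda^*}ds+r^{-\lambda^*}\int_0^rg(s)s^{1+\lambda^*}ds\right).
$$

Indeed, this function solves the equation, and it vanishes near $\partial\Omega$ because $\zeta_0=\beta_1r^{\lambda^*}$. Near the origin it equals $-r^{\lambda^*}\Theta_{k^*}$, so $\alpha=-1$.

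Let $\mathcal U_{ad}$ be a box about $k^*$ so small that $\phi(t)/(t-t^*)^n$ and $\phi'(t)/(n(t-t^*)^{n-1})$ lie in $[\frac12,2]$. In both cases below, $S=\mathcal U_{ad}\cap\{t=t^*\}$ and $\operatorname{dist}(k,S)\asymp|t-t^*|$. Let $t_h$ be the ratio belonging to a discrete solution. By Theorem 4.1, $t_h-t^*=o(L^{-2})$, so (6.2) applies at $(k_1^*,t_hk_1^*)$.

First let $c=0$. Then $J=\phi^2$ and $\nu=2n$. By (6.2) we have $\phi_h(t^*)<0$, while $\phi_h(t)>0$ for a fixed admissible $t>t^*$. Thus $\min J_h=0$ and $\phi_h(t_h)=0$. Using (6.2) again, we get $\phi(t_h)\asymp\varepsilon$, that is,

$$
\operatorname{dist}(k^*(h),S)\asymp h^{4\lambda^*/\nu}.
$$

Next let $n$ be even and $c=(-1,1)$. Then $J=(1+\phi)^2$, $J^*=1$ and $\nu=n$. Discrete optimality gives $\phi_h'(t_h)=0$. By (6.2), $|\phi'(t_h)|\asymp L\varepsilon$, that is,

$$
\operatorname{dist}(k^*(h),S)\asymp\big(Lh^{2\lambda^*}\big)^{1/(\nu-1)}.
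$$

In particular, the partition, the segments and $k^*$ alone guarantee no positive order of convergence.

## 7. Conclusions

For planar polygonal partitions and fitted regular meshes, the discrete optimal pairs of the flux identification problem approach the set of optimal pairs at an algebraic rate for all data. For almost every true permeability and sufficiently small noise, the discretization error of the coefficient is $O(h^{2\lambda}(1+\delta|\log h|))$, whether or not the measurements determine the coefficient. For almost every prior guess, a vanishing Tikhonov term selects a single limit.

The examples show that these estimates for the unregularized problem cannot be improved on quasi-uniform meshes. This matters at high contrast. A checkerboard point between the permeabilities $2$ and $9000$, the extreme reference values used in [14], would have $\lambda\approx0.019$. Three-dimensional samples and unfitted meshes are not covered by our analysis.

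## Appendix A. Proof of Lemma 3.1

We adapt the argument of [20] to complex coefficients and mixed boundary conditions. Let $w=u(\kappa)$ and $v=w-u_0\in V$. For $z_i(\kappa)$, replace $u_0$ by $\varphi_i$ and $f$ by $0$. If $s_0$ is small, $\|w\|_{1,\Omega}$ is uniformly bounded.

Fix a vertex $P$ and $\sigma\in(\bar\lambda,1)$. For $\ell\le4R$ write $D_\ell=D_P(\ell)$, let $\Sigma_\ell$ be its circular arc, and put

$$
Y(\ell)^2=\int_{D_\ell}k|\nabla v|^2dx .
$$

Let $m_\ell=0$ if a Dirichlet side issues from $P$. Otherwise let $m_\ell$ be the $k$-weighted mean of $v$ over $\Sigma_\ell$. With $\partial_\tau$ the tangential derivative and $\lambda_P=\lambda_P(k)$, the definition of $\lambda_P$ gives

$$
\int_{\Sigma_\ell}k|v-m_\ell|^2\le\frac{\ell^2}{\lambda_P^2}\int_{\Sigma_\ell}k|\partial_\tau v|^2 \tag{A.1}
$$

for almost every $\ell$. By the Cauchy–Schwarz and Young inequalities,

$$
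\int_{\Sigma_\ell}k|\partial_rv|\,|v-m_\ell|\le\frac{\ell}{2\lambda_P}\,(Y^2)'(\ell). \tag{A.2}
$$

The scaled Poincaré and trace inequalities give

$$
\|v-m_\ell\|_{0,D_\ell}\le C\ell Y,\qquad\|v-m_\ell\|_{0,\Sigma_\ell}\le C\ell^{1/2}Y .
$$

Since $\nabla u_0\in H^1(\Omega)\subset L^p(\Omega)$ for all finite $p$, the Hölder and scaled trace inequalities give

$$
\|\nabla u_0\|_{0,D_\ell}\le C\ell^\sigma,\qquad\|\nabla u_0\|_{0,\Sigma_\ell}\le C\ell^{\sigma-1/2}.
$$

Test the state equation with $\overline{v-m_\ell}$ multiplied by radial cut-off functions tending to the indicator of $D_\ell$. For almost every $\ell$,

$$
\int_{D_\ell}\kappa\nabla w\cdot\nabla\bar v=\int_{D_\ell}f\,\overline{(v-m_\ell)}+\int_{\Sigma_\ell}\kappa\,\partial_rw\,\overline{(v-m_\ell)} .
$$

We take real parts and use $\operatorname{Re}\kappa\ge(1-Cs)k$, $|\kappa|\le(1+Cs)k$ and the preceding estimates. For a suitable $C_0$ and small $s_0$,

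$$
Y^2\le(1+C_0s)\frac{\ell}{2\lambda_P}(Y^2)'+C\ell^\sigma Y .
$$

Put $\mu=\lambda_P-C_0s$, so that $\mu\le\lambda_P/(1+C_0s)$. Wherever $Y>0$ we obtain $\ell Y'\ge\mu Y-C\ell^\sigma$, that is,

$$
(\ell^{-\mu}Y)'\ge-C\ell^{\sigma-\mu-1}.
$$

If $Y(\ell)>0$, then $Y$ is positive and absolutely continuous on $[\ell,4R]$. Integrating over this interval and using $\sigma-\mu\ge\sigma-\bar\lambda>0$, we arrive at

$$
\|\nabla w\|_{0,D_\ell}\le C\ell^\mu,\qquad 0<\ell\le4R, \tag{A.3}
$$

with a uniform constant.

Away from the vertices only local estimates for the Laplacian are needed. This is clear inside each material and along straight Dirichlet or Neumann sides. Near an interface $\{x_2=0\}$ with values $\kappa_\pm$, consider for $x_2>0$ the functions

$$
w(x_1,x_2)-w(x_1,-x_2),\qquad\kappa_+w(x_1,x_2)+\kappa_-w(x_1,-x_2).
$$

They solve Poisson equations with homogeneous Dirichlet and Neumann conditions, respectively. They control $w$ on both sides, because $|\kappa_++\kappa_-|$ is bounded below. Covering a ring by a bounded number of discs of radius comparable to $\ell$ and scaling, we obtain for $\ell\le R$

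$$
\ell\|D^2w\|_{0,D_\ell\setminus D_{\ell/2}}\le C\big(\|\nabla w\|_{0,D_{2\ell}}+\|\nabla u_0\|_{0,D_{2\ell}}+\ell\|f\|_{0,\Omega}+\ell\|u_0\|_{2,\Omega}\big)\le C\ell^\mu .
$$

Together with (A.3) this is (3.2). The same local estimates bound $D^2w$ on $\{r>R/2\}$.

For $w=z_i(\kappa)$ the local equations are homogeneous and the Dirichlet data are locally constant. The gradient estimate for harmonic functions then gives $|\nabla w|\le C\ell^{-1}\|\nabla w\|_{0,D_{2\ell}}\le C\ell^{\mu-1}$ on the ring, and $|\nabla w|\le C$ on $\{r>R/2\}$. Finally, we decrease $s_0$ so that $C_0s_0\le\lambda_0/2$. □
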